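# THE SMALLEST BAHADUR REMAINDER FOR CONDITIONAL QUANTILES ON EXPANDING SETS

Claude

*Autonomous unpublished manuscript*

A Bahadur representation splits the error of a conditional quantile function (CQF) estimator into a sample average and a remainder. We find the smallest worst-case root mean square remainder over *all* estimators and *all* sample averages with bias at most $t$. The data are i.i.d. The covariate density and the conditional distribution function have Hölder smoothness $s\ge d/2$ in the $d$ covariates, the latter has smoothness $r\ge2$ in the outcome, and the conditional density at the quantile is bounded away from zero. The covariate density may fall to a trimming level $\delta$, provided that its derivatives fall with it. For polynomially small $t$ and polynomially large $n\delta$, the optimal order is $\min\{N^{-1}t^{-\gamma},N^{-1/(1+\gamma)}\}$, where $\gamma=\{s+(r+1)d\}/(2rs)$. Here $N=n\delta$ at a point and $N=n\delta/\log n$ uniformly over an expanding set. A combination of generalized inverse kernel estimators attains this order and improves the remainder in Lee (2022, *Econometric Theory* 38, 497–535) by a power of $n$. For fixed $\delta$, bias and remainder can both be $o(n^{-1/2})$ if and only if $s>(r+1)d/(2r-1)$.

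## 1. INTRODUCTION

A *Bahadur representation* of an estimator $T(\tau|x)$ of the $\tau$th CQF $Q(\tau|x)$ of $Y$ given $X\in\mathbb R^d$ is a decomposition

$$T(\tau|x)-Q(\tau|x)=\frac1n\sum_{i=1}^n\psi_{\tau,x}(Z_i)+R_n(\tau,x),\qquad Z_i=(X_i',Y_i)'. \tag{1}$$

The function $\psi_{\tau,x}$ is nonrandom, but it may depend on $n$ and on the distribution $P$ of $Z_i$. We call $\mathbb E[\psi_{\tau,x}(Z)]$ the *bias* and $R_n$ the *remainder*. Two-step arguments that use (1) need both to be small.

To study weighted average quantile derivatives, Lee (2022) inverts a kernel estimator of the conditional distribution function, with bandwidth $h$ for $X$ and $h_0$ for $Y$. Her representation is uniform over quantile levels and over an expanding set on which the joint density at the quantile exceeds $\delta$. The bound on its remainder contains the term

$$\frac{\log n}{n\,\delta^2\,h^d\sqrt{h_0}}. \tag{2}$$

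This paper asks how far (2) can be lowered when both the estimator and the leading term may be changed. For a class $\mathcal P$ of distributions and sets $\mathcal S$ and $\mathcal T$ of covariate values and quantile levels, define

$$\mathcal R_n(t)\equiv\inf_T\ \sup_{P\in\mathcal P}\ \inf_{\psi}\ \Big(\mathbb E_P\sup_{x\in\mathcal S,\,\tau\in\mathcal T}R_n(\tau,x)^2\Big)^{1/2}. \tag{3}$$

The inner infimum is over all square-integrable $\psi_{\tau,x}$ with $|\mathbb E_P\psi_{\tau,x}|\le t$ for every $(\tau,x)$. Our class $\mathcal P$ has smoothness $s\ge d/2$ in $x$ and $r\ge2$ in $y$. Unlike Lee, we keep the conditional density at the quantile bounded away from zero, and we bound the derivatives of the covariate density by a multiple of that density. Thus $\delta$ measures the scarcity of covariates in the tails.

There are three main results. The first is the exact order of (3). Write $t=h^s=h_0^r$, which is the order of the bias at bandwidths $(h,h_0)$. For polynomially small $t$, on an expanding set,

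$$\mathcal R_n(t)\asymp\frac{\log n}{n\,\delta\,h^{d(r+1)/(2r)}\sqrt{h_0}}, \tag{4}$$

as long as the right side is at most $t$. At a single point the logarithm disappears. The lower bound holds even if the covariate density is known.

The second result is an estimator that attains (4). It combines Lee's estimators at $O(\log n)$ bandwidths, pairing each small bandwidth with a large one. Its estimation error has the usual order for bandwidth $h$. The factor $h^{-d}h_0^{-1/2}$ in (2) is exact for Lee's estimator when $n\delta h^dh_0^2$ grows polynomially, so a finer analysis of that estimator could not give (4).

The third result identifies when bias and remainder can both be negligible at the $\sqrt n$ scale. For fixed $\delta$ the condition is $s>(r+1)d/(2r-1)$. Lee assumes three derivatives in $y$ and requires a kernel of order above $4d/3$. With $r=3$, the exact threshold is $4d/5$. We also obtain the fastest rate at which $\delta$ may vanish.

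Earlier work bounds the remainder of a given estimator around a given leading term. Bahadur (1966) and Kiefer (1967) treat the sample quantile. For local polynomial quantile regression, Chaudhuri (1991), Kong, Linton, and Xia (2010), and Guerre and Sabbah (2012) obtain $(nh^d)^{-3/4}$ up to logarithms. Bagui and Mehra (2025) give almost sure representations for three smoothed CQF estimators. Fernandes, Guerre, and Horta (2021) show in linear quantile regression that smoothing the leading term reduces the remainder, and (2) is a nonparametric instance of that effect. Portnoy (2012) goes beyond the classical rate with a nonlinear approximation. Such approximations, and leading terms with a random normalizing matrix, are not of the form (1). We know of no earlier lower bound for (3), nor of a CQF estimator that attains (4).

Our proofs adapt several existing ideas. Without the bias constraint, the best leading term at a point is the projection of Hájek (1968). The lower bound is a finite-difference relative of the second-order information inequality of Bhattacharyya (1946). Bounding a stochastic error under a constraint on the bias follows Low (1995) and Derumigny and Schmidt-Hieber (2023), who study the variance. The logarithm comes from mixing over the location of a perturbation, as in minimax testing (Ingster and Suslina, 2003). Pairing fine and coarse resolutions is the hyperbolic cross of Smolyak (1963), which Robins et al. (2008) use to truncate higher-order influence functions.

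Section 2 explains the role of (3) in two-step estimation. Section 3 defines the estimator, Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

## 2. APPLICATIONS

After integration by parts, a weighted average quantile derivative takes the form $\mathbb E[Q(\tau|X)\phi(X)]$. Chaudhuri, Doksum, and Samarov (1997) and Lee (2022) substitute a Bahadur representation into the sample analog. The leading term produces a U-statistic, and the remainder is bounded by its supremum. For a weight of order one, conditions (i) and (ii) of Lee's Theorem 3 ask for a bias of order $n^{-1/2}$ and a uniform remainder of smaller order.

These two demands compete. The first requires $h^s+h_0^r=O(n^{-1/2})$, and small bandwidths inflate the remainder. Table 1 shows the resulting smoothness conditions. The entry $4d/3$ appears in Remark 2 of Lee (2022), whose second-order kernel in $y$ corresponds to $r=2$.

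**TABLE 1.** Lower limit on $s$ for a remainder $o(n^{-1/2})$ at bias $t=n^{-1/2}$ (fixed $\delta$, logarithms omitted)

| Representation | Remainder | $r=2$ | $r=3$ | $r\to\infty$ |
|---|---|---|---|---|
| Classical bound | $(nt^{d/s})^{-3/4}$ | $3d/2$ | $3d/2$ | $3d/2$ |
| One pair of bandwidths | $n^{-1}t^{-d/s-1/(2r)}$ | $4d/3$ | $6d/5$ | $d$ |
| Optimal | $n^{-1}t^{-\gamma}$ | $d$ | $4d/5$ | $d/2$ |

The last row is a limit on representations of the CQF itself. It is not a lower bound for estimating a particular average, because remainders at different values of $x$ may cancel.

## 3. ESTIMATION

Let $Z_1,\dots,Z_n$ be i.i.d. Write $f$ for the density of $X$, and $F(y|x)$ and $f_Y(y|x)$ for the conditional distribution function and density of $Y$. Put

$$\kappa\equiv\frac1r,\qquad\rho\equiv\frac ds,\qquad\gamma\equiv\frac{\kappa+(1+\kappa)\rho}{2}.$$

Given a target bias $t\in(0,1)$, let $J$ be the largest integer with $4^Jt\le t^\kappa$. For $0\le j\le2J$, set $t_j\equiv2^jt$ and $j^*\equiv2J-j$. Then

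$$t^{1+\kappa}/4<t_j\,t_{j^*}\le t^{1+\kappa}. \tag{5}$$

Level $j$ uses bandwidth $t_j^{1/s}$ for $X$ and $t_j^{\kappa}$ for $Y$. For kernels $K$ and $g$, with $G(z)=\int_{-\infty}^zg(v)\,dv$, define

$$\hat\Psi_j(y)\equiv\frac1{nt_j^{\rho}}\sum_{i=1}^nK\Big(\frac{X_i-x}{t_j^{1/s}}\Big)\Big\{G\Big(\frac{y-Y_i}{t_j^{\kappa}}\Big)-\tau\Big\},\qquad \hat Q_j\equiv\inf\{y\ge-2n^L:\hat\Psi_j(y)\ge0\}.$$

The constant $L$ is that of Assumption 1 below. When the estimated covariate density is positive, $\hat Q_j$ is the generalized inverse estimator of Lee (2022), apart from the restriction on $y$. The proposed estimator is

$$\tilde Q(\tau|x)\equiv\hat Q_J-\sum_{j=0}^{J-1}\frac{\hat\Psi_j(\hat Q_{j^*})-\hat\Psi_{j+1}(\hat Q_{j^*})}{\hat\Psi_{j^*}'(\hat Q_{j^*})}. \tag{6}$$

We set it to zero if it is undefined and truncate it to $[-2n^L,2n^L]$. It does not depend on $\delta$ or $\mathcal S$ except through the choice of $t$.

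The $j$th correction removes the bias that separates level $j+1$ from level $j$. For small $j$ its numerator is noisy but has a small mean. The evaluation point and the denominator can therefore come from the heavily smoothed level $j^*$. This avoids multiplying two noisy estimates together.

## 4. ASYMPTOTIC PROPERTIES

Fix $d\ge1$, $s\ge d/2$, $r\ge2$, $L\ge1$, $\varepsilon\in(0,1/2)$, and $\eta\in(0,1/4]$. The nonempty compact sets $\mathcal S\subset\{\|x\|\le n^L\}$ and $\mathcal T\subset[\varepsilon,1-\varepsilon]$ may depend on $n$, as may $\delta\in[n^{\eta-1},1]$.

Let $B_x$ be the closed unit ball around $x$. The Hölder norm $\|\cdot\|_{s,B}$ is the largest of the sup-norms on $B$ of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of the highest order. The class $\mathcal P$ consists of the distributions that satisfy the following assumption.

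**Assumption 1.** For every $x\in\mathcal S$:

(i) $f(x)\ge\delta$ and $\|f\|_{s,B_x}\le Lf(x)$.

(ii) $\|F(y|\cdot)\|_{s,B_x}\le L$ for all $y$, and $\|F(\cdot|x')\|_{r,\mathbb R}\le L$ for all $x'\in B_x$.

(iii) $f_Y(Q(\tau|x)|x)\ge1/L$ and $|Q(\tau|x)|\le n^L$ for all $\tau\in\mathcal T$.

**Assumption 2 (Kernel).** The kernels $K$ and $g$ are infinitely differentiable, integrate to one, and vanish outside the unit balls of $\mathbb R^d$ and $\mathbb R$. Their moments of positive order less than $s$ and $r$, respectively, are zero.

For example, (i) holds with a fixed $L$ for a multivariate Student density and $\mathcal S=\{f\ge\delta\}$. Under (ii) and (iii), trimming on $f(x)$ and trimming on the joint density at the quantile differ only by a constant factor in $\delta$.

We treat two cases together. In the *pointwise case*, $\mathcal S$ and $\mathcal T$ are singletons and $N\equiv n\delta$. In the *uniform case*, they are general and $N\equiv n\delta/\log n$. In both cases,

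$$\epsilon_n\equiv N^{-1/(1+\gamma)}=N^{-2rs/\{(2r+1)s+(r+1)d\}}.$$

All statements hold for $n\ge n_0$. Unless noted otherwise, $n_0$, the positive constants $c$ and $C$, and the constants in $\asymp$ depend only on $(d,s,r,L,\varepsilon,\eta)$ and the kernels. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 4.1. Conditional Quantile Function

**THEOREM 1 (Bahadur representation).** *Let Assumptions 1 and 2 hold, and let $\epsilon_n\le t\le N^{-\eta}$. In either case, the estimator (6) has a representation (1) with*

$$\sup_{x\in\mathcal S,\tau\in\mathcal T}|\mathbb E\psi_{\tau,x}|\le Ct,\qquad\Big\|\sup_{x\in\mathcal S,\tau\in\mathcal T}|R_n(\tau,x)|\Big\|_2\le\frac{C}{Nt^{\gamma}}.$$

*Moreover, $\big\|\sup_{x\in\mathcal S,\tau\in\mathcal T}|\tilde Q(\tau|x)-Q(\tau|x)|\big\|_2\le C\{t+(Nt^{\rho})^{-1/2}\}$.*

The leading term is given in (13). The choice $t=N^{-s/(2s+d)}$ is allowed and gives the usual estimation rate $N^{-s/(2s+d)}$.

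The next result concerns the estimator with a single pair of bandwidths.

**PROPOSITION 1 (One pair of bandwidths).** *Consider the pointwise case of Theorem 1, with $f(x)\le L\delta$. Put $h=t^{1/s}$ and $h_0=t^{1/r}$, and suppose that $n\delta h^dh_0^2\ge n^\eta$. Then $\hat Q_0$, truncated to $[-2n^L,2n^L]$, satisfies*

$$\inf_{\psi\in L^2(P)}\Big\|\hat Q_0-Q(\tau|x)-\frac1n\sum_{i=1}^n\psi(Z_i)\Big\|_2\asymp\frac1{n\delta h^d\sqrt{h_0}}.$$

Under these conditions, (6) reduces the remainder by the factor $h^{d(r-1)/(2r)}$.

### 4.2. Lower Bound

For a lower bound, the class must be large enough and the trimming level must actually be reached.

**Assumption 3.** The constant $L$ is at least a constant $L_0(d,s,r,\varepsilon)$. Some density $f_0$ satisfies Assumption 1(i) and has $f_0(x_*)\le L\delta$ at a point $x_*\in\mathcal S$. In the uniform case, $B_{x_*}\subset\mathcal S$.

In the Student example with small $\delta$, take $x_*$ at distance one from the boundary of $\mathcal S$.

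**THEOREM 2 (Optimal remainder).** *Let Assumption 3 hold. In either case, for all $0\le t\le N^{-\eta}$,*

$$\mathcal R_n(t)\asymp\frac1{N\max\{t,\epsilon_n\}^{\gamma}}.$$

*In particular, $\mathcal R_n(0)\asymp\epsilon_n$. The lower bound holds on the subclass of $\mathcal P$ with $f=f_0$.*

The proof uses two perturbations of $F$. One is a ripple of height $t$, with width $t^{1/s}$ in $x$ and $t^{1/r}$ in $y$. It changes the quantile only if the quantile lies on it. The other has height of order $t^{1/r}$ and width $t^{1/(rs)}$ in $x$, and it slides the quantile off the ripple. An estimator with small bias must reproduce the interaction between the two. The mean of a sample average is additive in the perturbations, so the interaction has to come from the remainder.

**COROLLARY 1 (Smoothness and trimming).** *Let Assumption 3 hold and let $t=O(n^{-1/2})$. In the uniform case, $\mathcal R_n(t)=o(n^{-1/2})$ if and only if*

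$$\delta\,n^{(1-\gamma)/2}/\log n\to\infty.$$

*For fixed $\delta$, in either case, $\mathcal R_n(t)=o(n^{-1/2})$ if and only if $s>(r+1)d/(2r-1)$.*

### 4.3. The Role of the Assumptions

When $s<(r-1)d$, the remainder in Theorem 1 is of smaller order than $1/(Nh^d)$, the square of the stochastic error. This is impossible without smoothness of the covariate density.

**PROPOSITION 2 (Rough covariate density).** *Let $\mathcal S=\{0\}$ in the pointwise case and $\mathcal S=B_0$ in the uniform case. Replace Assumption 1(i) by $\delta\le f\le3\delta$ on $\{\|x\|\le2\}$, and suppose that this ball has volume at most $1/(2\delta)$. If $L\ge L_0$, then $\mathcal R_n(t)\ge c/(Nt^{\rho})$ for $N^{-1/(1+\rho)}\le t\le N^{-\eta}$.*

Lee's bound is stated in probability, whereas (3) uses a second moment. With unrestricted $\psi$, a criterion in probability would be empty. Take $T=0$ and $\psi(z)=Q(\tau|x)\{\mathbf 1\{z\in E\}/P(E)-1\}$, where $P(E)=n^{-2}$. The bias is zero, and the remainder vanishes with probability at least $1-1/n$. A Lyapunov condition excludes such leading terms and restores the pointwise bound.

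**PROPOSITION 3 (Bound in probability).** *Consider the pointwise case under Assumption 3, with $0\le t\le N^{-\eta}$. Let $T$ have leading terms $\psi_P\in L^2(P)$ with $|\mathbb E_P\psi_P|\le t$ for $P\in\mathcal P$. Suppose that, for a constant $\bar C$, the difference $D=\psi_P-\psi_{P'}$ satisfies*

$$\mathbb E_P(D-\mathbb E_PD)^4\le\bar Cn\,\{\operatorname{Var}_P(D)\}^2 \tag{7}$$

*whenever $P,P'\in\mathcal P$ and $1/3\le dP'/dP\le3$. Then, with $c>0$ depending also on $\bar C$,*

$$\sup_{P\in\mathcal P}P\big(|R_n|>cN^{-1}\max\{t,\epsilon_n\}^{-\gamma}\big)\ge c.$$

Condition (7) holds, for example, if $D$ is constant on the cells of a partition whose cells have probability at least $1/(\bar Cn)$. The proof uses it only on a two-parameter family.

## 5. CONCLUSION AND OUTLOOK

Under Assumption 1, the trade-off between the bias and the remainder of a CQF estimator is governed by the exponent $\gamma$. Trimming replaces $n$ by $n\delta$, and uniformity replaces it by $n\delta/\log n$. Pairing small bandwidths with large ones attains the trade-off at every polynomially small bias level.

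Several questions remain. The estimator uses the values of $s$ and $r$, and it need not be monotone in $\tau$. We have not treated $s<d/2$ or $r<2$. Lee's trimming rule also allows the conditional density at the quantile to vanish, and our results do not give the optimal remainder in that case.

## APPENDIX

We first state four lemmas. Appendix A proves the results of Section 4.1, Appendix B proves those of Sections 4.2 and 4.3, and Appendix C proves the lemmas.

**Notations.** Expectations of suprema are outer expectations where necessary. All $O(\cdot)$ terms are uniform in $P$, $x$, $\tau$, $t$, and $j$. We suppress $(\tau,x)$ and write

$$Q=Q(\tau|x),\qquad\Psi(y)=F(y|x)-\tau,\qquad\Psi_j=\frac{\mathbb E\hat\Psi_j}{f(x)},\qquad e_j=\frac{\hat\Psi_j}{f(x)}-\Psi_j.$$

Each derivative $e_j^{(k)}(y)$ is a centered sample average. Its scale is $\sigma_{j,k}$, where

$$\sigma_j=\sigma_{j,0}\equiv(n\delta t_j^\rho)^{-1/2},\qquad\sigma_{j,k}\equiv\sigma_j\,t_j^{-(k-1/2)\kappa}\quad(k\ge1).$$

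These scales decrease in $j$ and increase in $k$.

Since $\rho\le2$ and $\kappa\le1/2$,

$$\rho+\kappa<1+\gamma,\qquad\kappa(2+\rho)\le2\kappa+(1+\kappa)\rho/2<1+\gamma. \tag{8}$$

If $t\ge\epsilon_n$ and $0<a<1+\gamma$, then $Nt^a\ge N^{1-a/(1+\gamma)}$, which grows like a power of $n$. By (5) and (8), there is therefore $c_1>0$ such that

$$\sigma_{0,1}\le n^{-2c_1},\qquad\sigma_J\le n^{-2c_1}t^\kappa. \tag{9}$$

Lemmas 1–3 assume the conditions of Theorem 1.

**LEMMA 1 (Smoothing bias).** *There is a constant $C_1$ such that, for $0\le j\le2J$ and all $y$,*

$$|\Psi_j-\Psi|\le C_1t_j,\qquad|\Psi_j'-\Psi'|\le C_1t_j^{1-\kappa},\qquad|\Psi_j''|\le C_1,\qquad|\Psi_j'''|\le C_1t_j^{-\kappa}.$$

Let $I\equiv\{y:|y-Q|\le2L(C_1+2)t^\kappa\}$, and define

$$W_j\equiv\max_{k\le2}\sup_{y\in I}\frac{|e_j^{(k)}(y)|}{\sigma_{j,k}},\qquad\bar W\equiv\max_{j\le2J,\,k\le2}\ \sup_{x\in\mathcal S,\,\tau\in\mathcal T,\,|y|\le2n^L}\frac{|e_j^{(k)}(y)|}{\sigma_{j,k}}.$$

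Then $W_j\le\bar W$. Let $\Omega\equiv\{\bar W\le n^{c_1}\}$.

**LEMMA 2 (Stochastic error).** *For each fixed $p\ge2$, $\|W_j\|_p\le C_p$ and $\|\bar W\|_p\le C_p\sqrt{\log n}$. Consequently, $P(\Omega^c)$ vanishes faster than any power of $n$.*

**LEMMA 3 (Inversion).** *Let $J\le j\le2J$. Then $\Psi_j'\ge1/(2L)$ on $I$, and $\Psi_j$ has a zero $q_j\in I$ with $|q_j-Q|\le Ct_j$. On $\Omega$, we have $\Psi_j'+e_j'\ge1/(4L)$ on $I$, $\hat Q_j$ is the zero of $\Psi_j+e_j$ in $I$, and*

$$|\hat Q_j-q_j|\le CW_j\sigma_j,\qquad|\hat Q_j-q_j-\lambda_j|\le CW_j^2\sigma_j\sigma_{j,1},\qquad\text{where }\lambda_j\equiv-\frac{e_j(q_j)}{\Psi_j'(q_j)}.$$

The last lemma is not specific to quantiles. For a function $\theta$ on $[0,1]^2$, put

$$\square\theta\equiv\theta(1,1)-\theta(1,0)-\theta(0,1)+\theta(0,0).$$

**LEMMA 4 (Mixed differences).** *Let $p_0$ be a density. For $k=1,\dots,M$, let $g_{1k}$ and $g_{2k}$ integrate to zero and vanish outside a set $E_k$, where the $E_k$ are disjoint. Suppose that $0<\alpha\le1$, $\beta>0$, and, for every $k$,*

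$$n\alpha^2\int\frac{g_{1k}^2}{p_0}\le\frac{1+\log M}8,\qquad n\beta^2\int\frac{g_{2k}^2}{p_0}\le\frac{1+\log M}8,\qquad2|g_{1k}|+(1+\beta)|g_{2k}|\le\frac{p_0}2. \tag{10}$$

*For $\vartheta=(\vartheta_1,\dots,\vartheta_M)$ with $\vartheta_k=(u_k,v_k)$, let $p_\vartheta=p_0+\sum_k(u_kg_{1k}+v_kg_{2k})$. Let $T_1,\dots,T_M$ be statistics of an i.i.d. sample of size $n$. Suppose that, for each $\vartheta\in[0,1]^{2M}$, there are square-integrable $\psi_{k,\vartheta}$ with $|\mathbb E_\vartheta\psi_{k,\vartheta}|\le t$ and*

$$\mathbb E_\vartheta\max_kR_{k,\vartheta}^2\le R^2,\qquad R_{k,\vartheta}\equiv T_k-\theta(\vartheta_k)-\frac1n\sum_{i=1}^n\psi_{k,\vartheta}(Z_i).$$

*Then*

$$|\square\theta|\le4t+20R+\frac{64R}{\alpha\beta}.$$

### A. Proofs of Theorem 1 and Proposition 1 in Section 4.1

**Proof of Theorem 1.** For $0\le j<J$, define on $I$

$$\Gamma_j\equiv\frac{\Psi_j-\Psi_{j+1}}{\Psi_{j^*}'},\qquad\hat\Gamma_j\equiv\frac{\hat\Psi_j-\hat\Psi_{j+1}}{\hat\Psi_{j^*}'},\qquad\Lambda_j\equiv\frac{e_j-e_{j+1}-\Gamma_je_{j^*}'}{\Psi_{j^*}'}.$$

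Before truncation, $\tilde Q=\hat Q_J-\sum_{j<J}\hat\Gamma_j(\hat Q_{j^*})$. Put $V_j\equiv W_j+W_{j+1}+W_{j^*}$ for $j<J$, and $V_J\equiv W_J$. Lemmas 1 and 3, the quotient rule, and $t_j\le t_{j^*}$ give, on $I$,

$$|\Gamma_j|\le Ct_j,\quad|\Gamma_j'|\le Ct_j^{1-\kappa},\quad|\Gamma_j''|\le C,\quad|\Lambda_j|\le CV_j\sigma_j,\quad|\Lambda_j'|\le CV_j\sigma_{j,1}. \tag{11}$$

The last two bounds use $t_j\sigma_{j^*,k+1}\le\sigma_{j,k}$ for $k=0,1$.

*Step 1 [Bias].* Let $\mathsf B\equiv q_J-Q-\sum_{j<J}\Gamma_j(q_{j^*})$ and $a\equiv\Psi'(Q)$. Between $Q$ and $q_J$ we have $\Psi_J'=a+O(t_J^{1-\kappa})$. The mean value theorem gives

$$q_J-Q=-\Psi_J(Q)/a+O(t_J^{2-\kappa}).$$

By (11) and Lemmas 1 and 3,

$$\Gamma_j(q_{j^*})=\{\Psi_j(Q)-\Psi_{j+1}(Q)\}/a+O\big(t_j^{1-\kappa}t_{j^*}+t_jt_{j^*}^{1-\kappa}\big).$$

By (5), the error at each level $j\le J$ is $O(t^{1+\kappa}t_j^{-\kappa})=O(2^{-j\kappa}t)$. These errors are summable, and the main terms telescope. Since $\Psi(Q)=0$,

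$$\mathsf B=-\Psi_0(Q)/a+O(t)=O(t). \tag{12}$$

*Step 2 [Leading term].* Define

$$\frac1n\sum_{i=1}^n\psi_{\tau,x}(Z_i)\equiv\mathsf B+\lambda_J-\sum_{j<J}\big\{\Gamma_j'(q_{j^*})\lambda_{j^*}+\Lambda_j(q_{j^*})\big\}. \tag{13}$$

The right side is $\mathsf B$ plus a nonrandom linear combination of centered sample averages. It therefore has the required form, with bias $\mathsf B$. By (11), it differs from $\mathsf B$ by at most $C\sum_{j\le J}V_j\sigma_j=C\sigma_0\sum_{j\le J}2^{-j\rho/2}V_j$.

*Step 3 [Remainder].* Work on $\Omega$. Fix $j<J$, and abbreviate $q=q_{j^*}$ and $\hat q=\hat Q_{j^*}$. Direct algebra gives

$$\hat\Gamma_j=\Gamma_j+\Lambda_j-\frac{\Lambda_je_{j^*}'}{\Psi_{j^*}'+e_{j^*}'}.$$

Hence $\hat\Gamma_j(\hat q)-\Gamma_j(q)-\Gamma_j'(q)\lambda_{j^*}-\Lambda_j(q)$ equals

$$\big\{\Gamma_j(\hat q)-\Gamma_j(q)-\Gamma_j'(q)(\hat q-q)\big\}+\Gamma_j'(q)(\hat q-q-\lambda_{j^*})+\big\{\Lambda_j(\hat q)-\Lambda_j(q)\big\}-\frac{\Lambda_je_{j^*}'}{\Psi_{j^*}'+e_{j^*}'}(\hat q).$$

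By (11) and Lemma 3, the four terms are bounded by $CV_j^2$ times

$$\sigma_{j^*}^2,\qquad\sigma_{j^*}\sigma_{j^*,1},\qquad\sigma_{j,1}\sigma_{j^*},\qquad\sigma_j\sigma_{j^*,1},$$

respectively. The third is the largest, and (5) gives

$$\sigma_{j,1}\sigma_{j^*}=\frac{(t_jt_{j^*})^{-\rho/2}\,t_j^{-\kappa/2}}{n\delta}\le\frac{C\,2^{-j\kappa/2}}{n\delta t^\gamma}.$$

Lemma 3 bounds $\hat Q_J-q_J-\lambda_J$ in the same way, with $j=j^*=J$. Thus the untruncated estimator satisfies

$$|R_n(\tau,x)|\le\frac C{n\delta t^\gamma}\sum_{j=0}^J2^{-j\kappa/2}V_j^2\qquad\text{on }\Omega. \tag{14}$$

Since $\gamma\le\rho+\kappa$, we have $1/(n\delta t^\gamma)\le\sigma_{0,1}^2$. By (9), both (13) and (14) tend to zero uniformly on $\Omega$, so the truncation is inactive there.

*Step 4 [Moments].* The truncated estimator and (13) are bounded by a nonrandom power of $n$. By Lemma 2, the contribution of $\Omega^c$ is smaller than any power of $1/n$.

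In the pointwise case, apply Minkowski's inequality to (14) and use $\|V_j\|_4\le C$. In the uniform case, use $V_j\le3\bar W$ and $\|\bar W\|_4^2\le C\log n$. Both give $C/(Nt^\gamma)$.

The same argument bounds the centered part of (13) by $C(Nt^\rho)^{-1/2}$. The last claim follows because $1/(Nt^\gamma)\le t$. ■

**Proof of Proposition 1.** The added condition says that $\sigma_0\le n^{-\eta/2}t^\kappa$. After decreasing $c_1$, the second inequality in (9) holds for $\sigma_0$, so the proof of Lemma 3 applies to $j=0$. This gives the upper bound.

For the lower bound, write $A=\Psi_0'(q_0)$, $e=e_0(q_0)$, and $e'=e_0'(q_0)$. On $\Omega$, a second-order expansion of $\Psi_0+e_0$ gives

$$0=e+(A+e')(\hat Q_0-q_0)+O\big((1+W_0\sigma_{0,2})W_0^2\sigma_0^2\big).$$

Therefore

$$\hat Q_0-q_0=-\frac eA+\frac{ee'}{A^2}+O\big(W_0^2\sigma_0^2+W_0^3\sigma_0^2\sigma_{0,2}+W_0^3\sigma_0\sigma_{0,1}^2\big).$$

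Relative to $\sigma_0\sigma_{0,1}$, the $L^2$ norm of the error is $O(h_0^{1/2}+\sigma_0/h_0+\sigma_{0,1})=o(1)$. The event $\Omega^c$ is again negligible.

Write $e=n^{-1}\sum_i\xi_i$ and $e'=n^{-1}\sum_i\xi_i'$, with centered summands. The diagonal part of $ee'$ is a sample average. The off-diagonal part is orthogonal to all sample averages, including constants. Its second moment is

$$\frac{n-1}{n^3}\big\{\mathbb E\xi^2\,\mathbb E\xi'^2+(\mathbb E\xi\xi')^2\big\}\ge\tfrac12\,\mathbb Ee^2\,\mathbb Ee'^2.$$

Uniformly over $\|x'-x\|\le h$ and $y$, Assumption 1 gives $f(x')/f(x)\to1$ and $F(y|x')-F(y|x)\to0$. Because the conditional densities are Lipschitz in $y$, also $f_Y(y|x')-f_Y(y|x)\to0$. A change of variables yields

$$\mathbb Ee^2\sim\frac{\tau(1-\tau)\int K^2}{nf(x)h^d},\qquad\mathbb Ee'^2\sim\frac{f_Y(Q|x)\int K^2\int g^2}{nf(x)h^dh_0}.$$

The off-diagonal part thus has norm at least $c\sigma_0\sigma_{0,1}=c/(n\delta h^d\sqrt{h_0})$. Since $A\asymp1$, the result follows. ■

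### B. Proofs of the Results in Sections 4.2 and 4.3

**Proof of Theorem 2.** *Upper bound.* Let $C_*\ge1$ be the constant in the bias bound of Theorem 1. If $t\ge C_*\epsilon_n$, use (6) with $t/C_*$ in place of $t$. Otherwise use (6) with $\epsilon_n$, and move the bias into the remainder. The new bias is zero, and the remainder is $O(\epsilon_n)=O(N^{-1}\epsilon_n^{-\gamma})$.

*Lower bound.* We apply Lemma 4.

*Step 1 [Construction].* Fix $\tau\in\mathcal T$, and put

$$\bar t=4\max\{t,\epsilon_n\},\qquad h=\bar t^{1/s},\qquad b=\bar t^{\kappa},\qquad H=b^{1/s}.$$

In the pointwise case, let $M=1$ and $x_1=x_*$. In the uniform case, choose $M\ge cH^{-d}$ points $x_k$ within distance $1/2$ of $x_*$ and at least $3H$ apart. As $H$ is polynomially small, in both cases

$$1+\log M\ge c\,n\delta/N. \tag{15}$$

Take three infinitely differentiable functions with values in $[0,1]$:

- $\omega$ on $\mathbb R^d$ vanishes outside the unit ball and has $\omega(0)=1$.
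- $\zeta$ on $\mathbb R$ vanishes outside $[-1,1]$ and equals one on $[-1/2,1/2]$.
- $\chi$ has compact support in $(0,1)$ and equals one on $[\varepsilon/2,1-\varepsilon/2]$.

Let $\Phi$ be the standard normal distribution function. Give $X$ the density $f_0$ and, with $z=\Phi(y)$, set

$$F_\vartheta(y|x)=z-\sum_{k=1}^M\Big\{2u_kb\,\omega\Big(\frac{x-x_k}H\Big)\chi(z)+v_k\bar t\,\omega\Big(\frac{x-x_k}h\Big)\zeta\Big(\frac{z-\tau}b\Big)\Big\}.$$

The joint density has the form in Lemma 4, with $p_0=f_0(x)\Phi'(y)$ and

$$\frac{g_{1k}}{p_0}=-2b\,\omega\Big(\frac{x-x_k}H\Big)\chi'(z),\qquad\frac{g_{2k}}{p_0}=-\frac{\bar t}b\,\omega\Big(\frac{x-x_k}h\Big)\zeta'\Big(\frac{z-\tau}b\Big).$$

Both perturbations integrate to zero in $y$. Since $h\le H$, their supports are disjoint for different $k$. Both ratios tend to zero uniformly, so $F_\vartheta$ is a conditional distribution function.

For $\vartheta\in[0,1]^{2M}$, the Hölder norm of $F_\vartheta$ in $x$ is $O(1+bH^{-s}+\bar th^{-s})=O(1)$. Its Hölder norm in $y$ is $O(1+\bar tb^{-r})=O(1)$. Also $|F_\vartheta-\Phi|\le3b$, and the conditional density is at least $\Phi'/2$. These bounds depend only on $(d,s,r,\varepsilon)$. Hence Assumption 1 holds when $L\ge L_0$.

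*Step 2 [Interaction].* The quantile $Q(\tau|x_k)$ equals $\theta(u_k,v_k)$ for one function $\theta$. The value $z=\Phi(\theta(u,v))$ solves

$$z-2ub-v\bar t\,\zeta\big((z-\tau)/b\big)=\tau.$$

If $u=1$, the solution is $\tau+2b$ for every $v\in[0,1]$. If $u=0$, it is $\tau+v\bar t$, because $\bar t\le b/2$. Therefore

$$|\square\theta|=\Phi^{-1}(\tau+\bar t)-\Phi^{-1}(\tau)\ge2\bar t.$$

*Step 3 [Step sizes].* On $B_{x_*}$ we have $f_0\le L^2\delta$. Thus

$$\int\frac{g_{1k}^2}{p_0}\le C\delta b^2H^d,\qquad\int\frac{g_{2k}^2}{p_0}\le\frac{C\delta\bar t^2h^d}b.$$

Set $\alpha=c_0(Nb^2H^d)^{-1/2}$ and $\beta=c_0(N\bar t^2h^d/b)^{-1/2}$. By (15), the first two conditions in (10) hold for a small constant $c_0$. By (8), both

$$\alpha=c_0(N\bar t^{\kappa(2+\rho)})^{-1/2}\qquad\text{and}\qquad\beta\bar t/b=c_0(N\bar t^{\rho+\kappa})^{-1/2}$$

tend to zero. So $\alpha\le1$, and the third condition holds as well. Finally,

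$$\frac1{\alpha\beta}=\frac{N\bar t\,(bH^dh^d)^{1/2}}{c_0^2}=\frac{N\bar t^{1+\gamma}}{c_0^2}.$$

Let $R>\mathcal R_n(t)$. Choose an estimator whose criterion in (3) is below $R$, and apply Lemma 4 with $T_k=T(\tau|x_k)$. Since $4t\le\bar t$ and $N\bar t^{1+\gamma}\ge1$,

$$\bar t\le20R+64c_0^{-2}RN\bar t^{1+\gamma}\le CRN\bar t^{1+\gamma}.$$

Hence $R\ge c/(N\bar t^\gamma)$. ■

**Proof of Corollary 1.** Let $m_n=Nn^{-(1+\gamma)/2}$. By Theorem 2 and $t=O(n^{-1/2})$,

$$c\min\{m_n^{-1},m_n^{-1/(1+\gamma)}\}\le\sqrt n\,\mathcal R_n(t)\le Cm_n^{-1/(1+\gamma)}.$$

The middle term tends to zero if and only if $m_n\to\infty$. In the uniform case, $m_n=\delta n^{(1-\gamma)/2}/\log n$. For fixed $\delta$, in either case, $m_n\to\infty$ if and only if $\gamma<1$. This is $s>(r+1)d/(2r-1)$. ■

**Proof of Proposition 2.** Let $f_0=2\delta$ on $\{\|x\|\le2\}$, $\bar t=36t$, and $h=\bar t^{1/s}$. Choose the points $x_k$ as before, with $x_*=0$ and with $h$ in place of $H$, so that (15) holds. Let $\omega_1$ be smooth and supported in the unit ball, with $|\omega_1|\le1$, $\omega_1(0)=1$, and $\int\omega_1=0$. With $\tilde x=(x-x_k)/h$, take

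$$\frac{g_{1k}}{p_0}=\frac{\omega_1(\tilde x)}8,\qquad\frac{g_{2k}}{p_0}=-\bar t\,\omega(\tilde x)\chi'(z).$$

The covariate density stays in $[\delta,3\delta]$ on $\{\|x\|\le 2\}$. Near $x_k$,

$$F_\vartheta(y|x)=z-\frac{v_k\bar t\,\omega(\tilde x)\chi(z)}{1+u_k\omega_1(\tilde x)/8}.$$

This is a smooth perturbation of height $O(h^s)$ and width $h$ in $x$, so Assumptions 1(ii) and 1(iii) hold for $L_0$ large enough. Now $\theta(u,v)=\Phi^{-1}\{\tau+v\bar t/(1+u/8)\}$, and $|\square\theta|\ge2\bar t/9=8t$.

Conditions (10) hold with $\alpha=c_0(Nh^d)^{-1/2}\to0$ and $\beta=\alpha/\bar t$. Since $N\bar t^{1+\rho}\ge1$, Lemma 4 gives $4t\le CRN\bar t^{1+\rho}$ for every $R>\mathcal R_n(t)$. ■

**Proof of Proposition 3.** Use the family in the proof of Theorem 2 with $M=1$, indexed by $w=(u,v)$. Suppose that $P_w(|R_w|>R)\le p$ for all $w\in[0,1]^2$. We verify substitutes for inequalities (17) and (18) in the proof of Lemma 4.

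For $\tilde w\in[0,2]\times[0,1+\beta]$, let $w'$ be the coordinatewise minimum of $\tilde w$ and $(1,1)$. Define $\mu(\tilde w)\equiv\theta(w')+\mathbb E_{\tilde w}\psi_{w'}$. Then $|\mu-\theta|\le t$ on $[0,1]^2$.

Now let $w\in[0,1]^2$, $z\in[0,\alpha]\times[0,\beta]$, and $\tilde w=w+z$. The difference $\tilde w-w'$ also lies in $[0,\alpha]\times[0,\beta]$. As in Step 1 of the proof of Lemma 4, the sample likelihood ratios of $P_{\tilde w}$ to $P_w$ and to $P_{w'}$ have second moments at most $\exp(1)<3$. Therefore

$$S\equiv R_{w'}-R_w=\theta(w)-\theta(w')+\frac1n\sum_{i=1}^n(\psi_w-\psi_{w'})(Z_i)$$

satisfies $P_{\tilde w}(|S|>2R)\le2\sqrt{3p}$, by the Cauchy–Schwarz inequality.

All density ratios in the family lie in $[1/3,3]$. So (7) holds under $P_{\tilde w}$ with $432\bar C$ in place of $\bar C$. The formula for the fourth moment of an i.i.d. sum gives $\mathbb E_{\tilde w}S^4\le C_2(\mathbb E_{\tilde w}S^2)^2$, where $C_2$ depends only on $\bar C$. By the Paley–Zygmund inequality, $S^2\ge\mathbb E_{\tilde w}S^2/2$ with probability at least $1/(4C_2)$.

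If $2\sqrt{3p}<1/(4C_2)$, it follows that $\mathbb E_{\tilde w}S^2\le8R^2$. In particular,

$$\big|\mu(w+z)-\{\theta(w)+\mathbb E_{w+z}\psi_w\}\big|=|\mathbb E_{\tilde w}S|\le3R.$$

The expression in braces is affine in $z$. Thus (17) and (18) hold with $3R/2$ in place of $R$, and the rest of the proof of Lemma 4 uses nothing else. As in Theorem 2, $R\ge c/(N\bar t^\gamma)$. ■

### C. Proofs of Lemmas

**Proof of Lemma 1.** Put $h=t_j^{1/s}$, $b=t_j^\kappa$, $g_b=b^{-1}g(\cdot/b)$, and

$$\bar\Psi(y)=\frac1{f(x)}\int K(u)f(x+hu)\{F(y|x+hu)-\tau\}\,du.$$

Then $\Psi_j=g_b*\bar\Psi$. The function $f(\cdot)\{F(y|\cdot)-\tau\}/f(x)$ has bounded Hölder norm of order $s$ on $B_x$. Taylor's theorem and Assumption 2 give

$$|\bar\Psi-\Psi|\le Ch^s,\qquad|g_b*\Psi^{(k)}-\Psi^{(k)}|\le Cb^{r-k}\quad(k=0,1).$$

The first two bounds follow from

$$\Psi_j^{(k)}-\Psi^{(k)}=g_b^{(k)}*(\bar\Psi-\Psi)+(g_b*\Psi^{(k)}-\Psi^{(k)}),$$

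because $\int|g_b^{(k)}|\le Cb^{-k}$. Since $r\ge2$, the derivative $\bar\Psi'$ has a bounded Lipschitz constant. Hence $|\Psi_j''|\le C$ and $|\Psi_j'''|\le C/b$. ■

**Proof of Lemma 2.** By Bernstein's inequality, an average of $n$ centered i.i.d. variables, with variance at most $v$ and absolute value at most $U$, has $L^p$ norm at most $C(\sqrt{pv/n}+pU/n)$.

Consider $e_j^{(k)}(y)$ with $k\le3$. On $B_x$ we have $f\le Lf(x)$ and $f_Y\le L$. For $k\ge1$, the uncentered summand vanishes unless $|Y_i-y|\le t_j^\kappa$. We may therefore take $v/n\le C\sigma_{j,k}^2$ and $U/n\le C\sigma_{j,k}\sigma_{j,1}$. By (9),

$$\|e_j^{(k)}(y)\|_p\le C\sqrt p\,\sigma_{j,k},\qquad2\le p\le n^{4c_1}. \tag{16}$$

The bound on $W_j$ follows from (16), the inequality $\sup_I|e_j^{(k)}|\le|e_j^{(k)}(Q)|+\int_I|e_j^{(k+1)}|$, and $t^\kappa\sigma_{j,k+1}\le\sigma_{j,k}$.

For $\bar W$, note that $f(x)e_j^{(k)}(y)=\hat\Psi_j^{(k)}(y)-\mathbb E\hat\Psi_j^{(k)}(y)$ is Lipschitz in $(x,\tau,y)$, with a nonrandom constant bounded by a power of $n$. Choose a net in $\mathcal S\times\mathcal T\times[-2n^L,2n^L]$ with at most $n^C$ points, fine enough that the approximation error is below $\delta\sigma_{j,k}$ for all $j$ and $k\le2$. A neighboring net point $x'$ has $f(x')\le Lf(x)$.

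Thus $\bar W$ is at most $1$ plus $L$ times a maximum of polynomially many variables $|e_j^{(k)}|/\sigma_{j,k}$. Applying (16) with $p=\log n$ gives $\|\bar W\|_{\log n}\le C\sqrt{\log n}$. Markov's inequality gives the last claim. ■

**Proof of Lemma 3.** The function $\Psi'$ is Lipschitz, $\Psi'(Q)\ge1/L$, and the length of $I$ tends to zero. By Lemma 1, both $\Psi'$ and $\Psi_j'$ are at least $1/(2L)$ on $I$. On $\Omega$, (9) gives $|e_j'|\le n^{-c_1}$, so $\Psi_j'+e_j'\ge1/(4L)$ on $I$.

Since $\Psi$ is nondecreasing, $\Psi\le-(C_1+2)t^\kappa$ at and to the left of the left endpoint of $I$. At the right endpoint, $\Psi\ge(C_1+2)t^\kappa$. Moreover, $|\Psi_j-\Psi|\le C_1t^\kappa$, and on $\Omega$ we have $|e_j(y)|\le t^\kappa$ for $|y|\le2n^L$, by (9).

Hence $\Psi_j$ and, on $\Omega$, $\Psi_j+e_j$ are negative from $-2n^L$ to the left endpoint of $I$, and each has exactly one zero in $I$. These zeros are $q_j$ and $\hat Q_j$. The mean value theorem gives

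$$|q_j-Q|\le2L|\Psi_j(Q)|\le Ct_j,\qquad|\hat Q_j-q_j|\le4L|e_j(q_j)|\le CW_j\sigma_j.$$

Finally,

$$0=e_j(q_j)+\Psi_j'(q_j)(\hat Q_j-q_j)+O\big(|\hat Q_j-q_j|^2+W_j\sigma_{j,1}|\hat Q_j-q_j|\big),$$

which gives the last bound. ■

**Proof of Lemma 4.** If every $\vartheta_k$ lies in $[0,2]\times[0,1+\beta]$, then (10) shows that $p_\vartheta$ is a density between $p_0/2$ and $3p_0/2$. All expectations below are therefore finite. Call $z=(z_1,z_2)\in[0,\alpha]\times[0,\beta]$ a *move*, and let $\vartheta+_kz$ be the result of adding $z$ to $\vartheta_k$.

*Step 1 [Change of measure].* Fix $\vartheta\in[0,1]^{2M}$ and a move $z$. The sample likelihood ratio of $\vartheta+_kz$ to $\vartheta$ is

$$\mathcal L_k=\prod_{i=1}^n\{1+\xi_k(Z_i)\},\qquad\xi_k=\frac{z_1g_{1k}+z_2g_{2k}}{p_\vartheta}.$$

The $\xi_k$ are centered and have disjoint supports, so $\mathbb E_\vartheta\mathcal L_k\mathcal L_l=1$ for $k\ne l$. By (10), $n\mathbb E_\vartheta\xi_k^2\le1+\log M$, so $\mathbb E_\vartheta\mathcal L_k^2\le3M$. The average $\bar{\mathcal L}=M^{-1}\sum_k\mathcal L_k$ thus satisfies $\mathbb E_\vartheta\bar{\mathcal L}^2\le4$.

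Put $m_k(\vartheta)=\mathbb E_\vartheta T_k$ and $\ell_{k,\vartheta}(z)=\theta(\vartheta_k)+\mathbb E_{\vartheta+_kz}\psi_{k,\vartheta}$. The function $\ell_{k,\vartheta}$ is affine, because the density is affine in its parameter. By the Cauchy–Schwarz inequality,

$$\frac1M\sum_k|m_k(\vartheta+_kz)-\ell_{k,\vartheta}(z)|=\frac1M\sum_k\big|\mathbb E_\vartheta[\mathcal L_kR_{k,\vartheta}]\big|\le\mathbb E_\vartheta\big[\bar{\mathcal L}\max_k|R_{k,\vartheta}|\big]\le2R.$$

*Step 2 [Averaging].* Let $n_1=\lceil1/\alpha\rceil$, $n_2=\lceil1/\beta\rceil$, and $\bar v=\max\{1,\beta\}$. Then $(a_1,a_2)\equiv(1/n_1,\bar v/n_2)$ is a move, and the grid

$$\mathbb G=\{(ia_1,ja_2):0\le i<n_1,\ 0\le j<n_2\}$$

lies in $[0,1]^2$. Let $\pi$ be the mixture of the uniform distribution on $\mathbb G$, with weight $1/2$, and point masses at $(0,0)$ and $(1,0)$, with weight $1/4$ each.

Draw $\vartheta_1,\dots,\vartheta_M$ independently from $\pi$. Define $\mu(w)$ and $\ell_w(z)$ by setting $\vartheta_k=w$ in $m_k(\vartheta)$ and $\ell_{k,\vartheta}(z)$, integrating out the other coordinates, and averaging over $k$. Each $\ell_w$ is affine. By Step 1 and Jensen's inequality, every move $z$ satisfies

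$$\sum_w\pi(w)\,|\mu(w+z)-\ell_w(z)|\le2R. \tag{17}$$

Taking expectations in the definition of $R_{k,\vartheta}$ also gives

$$|\mu(w)-\theta(w)|\le t+R,\qquad w\in[0,1]^2. \tag{18}$$

*Step 3 [Telescoping].* The mixed difference of an affine function is zero. Applying (17) to four moves gives

$$\sum_{w\in\mathbb G}\big|\mu(w+(a_1,a_2))-\mu(w+(a_1,0))-\mu(w+(0,a_2))+\mu(w)\big|\le16n_1n_2R.$$

Without the absolute values, the sum telescopes to $\mathsf D(\bar v)$, where

$$\mathsf D(v)\equiv\mu(1,v)-\mu(1,0)-\mu(0,v)+\mu(0,0).$$

If $\beta\le1$, then $\bar v=1$ and $|\mathsf D(1)|\le64R/(\alpha\beta)$.

If $\beta>1$, then $n_2=1$ and $|\mathsf D(\beta)|\le32R/\alpha$. Apply (17) at the two point masses, with the moves $(0,0)$, $(0,1)$, and $(0,\beta)$. The affine terms again cancel, and

$$\sum_{u\in\{0,1\}}\big|\mu(u,1)-(1-\beta^{-1})\mu(u,0)-\beta^{-1}\mu(u,\beta)\big|\le16R.$$

Thus $|\mathsf D(1)-\mathsf D(\beta)/\beta|\le16R$.

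In both cases, $|\mathsf D(1)|\le16R+64R/(\alpha\beta)$. By (18), $|\square\theta|\le|\mathsf D(1)|+4(t+R)$, which proves the lemma. ■

## REFERENCES

Bagui, S. C. & K. L. Mehra (2025) Bahadur–Kiefer type representations for smoothed conditional quantile estimators. *Calcutta Statistical Association Bulletin* 77, 57–90.

Bahadur, R. R. (1966) A note on quantiles in large samples. *Annals of Mathematical Statistics* 37, 577–580.

Bhattacharyya, A. (1946) On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8, 1–14.

Chaudhuri, P. (1991) Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics* 19, 760–777.

Chaudhuri, P., K. Doksum & A. Samarov (1997) On average derivative quantile regression. *Annals of Statistics* 25, 715–744.

Derumigny, A. & J. Schmidt-Hieber (2023) On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51, 1510–1533.

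Fernandes, M., E. Guerre & E. Horta (2021) Smoothing quantile regressions. *Journal of Business & Economic Statistics* 39, 338–357.

Guerre, E. & C. Sabbah (2012) Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* 28, 87–129.

Hájek, J. (1968) Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics* 39, 325–346.

Ingster, Y. I. & I. A. Suslina (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kiefer, J. (1967) On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics* 38, 1323–1342.

Kong, E., O. Linton & Y. Xia (2010) Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* 26, 1529–1564.

Lee, Y.-Y. (2022) Nonparametric weighted average quantile derivative. *Econometric Theory* 38, 497–535.

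Low, M. G. (1995) Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics* 23, 824–835.

Portnoy, S. (2012) Nearly root-n approximation for regression quantile processes. *Annals of Statistics* 40, 1714–1736.

Robins, J., L. Li, E. Tchetgen & A. van der Vaart (2008) Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. Institute of Mathematical Statistics, 335–421.

Smolyak, S. A. (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR* 148, 1042–1045.
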